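# Near-Tight Bounds for Approximating Generalized Reachability by the Triggering Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the expected activation under generalized reachability, that is, under an arbitrary distribution over directed graphs on $n$ nodes. We ask how closely a triggering model $\sigma$ on the same nodes, with freely chosen edges, can reproduce $f$ on every seed set. If at least half of the nodes have expected activation at most $d$, then for every $1\le\alpha\le\sqrt d$ some triggering model satisfies $f/O(\alpha)\le\sigma\le O(d/\alpha^2)f$. Conversely, for infinitely many $d$ there is a mixture of two graphs in which every node has expected activation $d$ and for which $f/a\le\sigma\le bf$ forces $a^2b=\Omega(d/\log^6d)$. This holds even if $\sigma$ is combined with external influence. The worst-case distortion $ab$ is therefore $\sqrt d$ up to polylogarithmic factors. In terms of $n$, it is $O(n^{1/3})$, and it is at least $n^{c_0}$ for a small constant $c_0>0$ and infinitely many $n$.

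## I. Introduction

In the triggering model of Kempe et al. [2], each user of a social network independently selects the users who can activate her. This independence underlies fast seed selection [3], [5] and small sample complexity [4]. However, a factor shared by all users, such as the topic of a message, makes their selections dependent.

In their study of the threshold activation problem (TAP), Kuhnle et al. [1] formulated *generalized reachability*, which allows arbitrary dependence. Their Proposition 1 asserts that it is equivalent to the triggering model. The direction used by their algorithm is correct: every triggering model is a generalized reachability model. The argument for the converse retains only the marginal law of each in-neighborhood, and passing to marginals is known to distort influence badly [4], [6].

This leaves a natural question. TAP and influence maximization depend only on the expected *number* of activations. A triggering model could use entirely different edges, activate different users, and still get that number nearly right for every seed set. Is the equivalence true in this approximate sense, and if not, by how much does it fail?

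Our contributions are as follows.

- For every generalized reachability model with median single-node influence $d$, we construct a triggering model on the same nodes with distortion $O(\min\{\sqrt d,n/d\})$. One can also trade an underestimate by $O(\alpha)$ against an overestimate by $O(d/\alpha^2)$, for any $1\le\alpha\le\sqrt d$.
- We show that this whole trade-off in $d$ is optimal in the worst case, up to polylogarithmic factors. The hard instances are mixtures of two graphs. The bound applies to all triggering models on the same nodes, with or without external influence.

Section II defines the models and the problem. Section III gives the construction, and Section IV proves the lower bound. Section V discusses related work.

## II. Models of Influence

Let $|V|=n$. A generalized reachability model is a random directed graph on $V$. Write $F_v$ for the set of nodes from which $v$ is reachable, including $v$, and put $w(R)=\sum_v\Pr(F_v=R)$. The weights $w$ sum to $n$, and the expected activation is
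$$f(S)=\sum_v\Pr(F_v\cap S\ne\emptyset)=\sum_{R:\,R\cap S\neq\emptyset}w(R).$$
Thus $f$ is monotone and subadditive, and $|S|\le f(S)\le n$.

In a triggering model, the nodes choose independent random sets $T_v\subseteq V\setminus\{v\}$. A *path* is a sequence $y_0,\dots,y_j$ with $j\ge0$ and $y_{i+1}\in T_{y_i}$, so paths run against the flow of influence. Let $R_v$ be the set of nodes reached by paths from $v$. Let $R_v^U$ be the set reached by paths lying entirely in $U$. Put
$$p_S(v)=\Pr(R_v\cap S\ne\emptyset),\qquad \sigma(S)=\sum_vp_S(v).$$
We drop braces around single nodes. The event $x\in R_v$ is independent of $T_x$.

To *expose* $R_v^U$ means to reveal the triggering sets of its nodes $x_1=v,x_2,\dots,x_\tau$ in breadth-first order. The history $\mathcal F_i$ of the first $i$ steps determines $x_{i+1}$. Given $\mathcal F_i$, the unrevealed sets keep their original product law.

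### A. Failure of exact equivalence

**Proposition 1.** *Some generalized reachability model on three nodes has an expected activation function that no triggering model on those nodes has.*

*Proof.* Keep one uniformly random edge of a directed triangle. Then $w(\{v\})=2/3$ for each $v$, and $w(V)=0$. Since $n-f(S)=\sum_{R\subseteq V\setminus S}w(R)$, the function $f$ determines $w$. A triggering model with the same function therefore has $\Pr(T_v\neq\emptyset)=1/3$ for each $v$. With positive probability all three triggering sets are nonempty, and then $R_v=V$ for some $v$. This contradicts $w(V)=0$. ∎

### B. Approximate equivalence

**Definition 1.** For $a,b\ge1$, a model $\sigma$ is an *$(a,b)$-approximation* of $f$ if $f(S)/a\le\sigma(S)\le bf(S)$ for every nonempty $S\subseteq V$. The product $ab$ is its *distortion*.

**Problem 1.** Given $f$, for which $(a,b)$ is some triggering model on $V$ an $(a,b)$-approximation of $f$?

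This is exactly the notion needed to substitute $\sigma$ for $f$ in TAP with seed costs. Let $\mathrm{OPT}_f(T)$ be the least cost of a set with $f(S)\ge T$, or $\infty$ if there is none. For triggering models, Definition 1 is equivalent to
$$\mathrm{OPT}_\sigma(T/a)\le \mathrm{OPT}_f(T)\le \mathrm{OPT}_\sigma(bT)$$
for all thresholds and all nonnegative costs. One direction is immediate. For the other, assign cost $0$ on $S$ and cost $1$ elsewhere.

The restriction to $V$ matters. Suppose we could add a node $h$ that is neither seeded nor counted. Setting $T_v=\{h\}$ for all $v$ and drawing $T_h$ from $w/n$ gives activation $|S|+(1-|S|/n)f(S)$, which lies between $f(S)$ and $2f(S)$. The difficulty is that a real user who coordinates the others in this way becomes too influential herself.

## III. Construction of a Triggering Model

**Theorem 1.** *Let $f$ be a generalized reachability model in which at least $n/2$ nodes satisfy $f(u)\le d$. For every $1\le\alpha\le\sqrt d$, some triggering model on $V$ is an $(O(\alpha),O(d/\alpha^2))$-approximation of $f$.*

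### A. Description of the construction

Put $t=12\alpha$. The procedure $\mathrm{Select}(Y)$ starts with a fresh copy of the weights $w$ and scans the nodes of $Y$. If the sets containing the current node have remaining weight at least $t$, it selects that node and removes exactly $t$ of this weight.

Let $K$ be the selected set, $w_K$ the removed weights, and $f_K(S)=\sum_{R\cap S\neq\emptyset}w_K(R)$. Directly from the procedure:

- **(S1)** $f_K\le f$ and $f_K(V)=t|K|\le n$.
- **(S2)** $f(S)\ge t|S|$ for $S\subseteq K$.
- **(S3)** $f(S)\le f_K(S)+t|S|$ for $S\subseteq Y\setminus K$.

**Algorithm 1.**

1. Let $Y_0=\{u:f(u)\le d\}$, $K_j=\mathrm{Select}(Y_j)$ and $Y_{j+1}=Y_j\setminus K_j$. Stop at the first $i\ge1$ with $|K_i|\ge|K_{i-1}|/2$. Put $K=K_i$ and $Y=Y_{i+1}$.
2. If $K=\emptyset$, put $K^*=\emptyset$. Otherwise put $L=\min\{|K|,\lceil d/t\rceil\}$, and choose $K^*\subseteq K$ of size $k=L\lfloor |K|/L\rfloor\ge|K|/2$. Divide $K^*$ into $L$ equal layers, arranged in a ring.
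3. Put $H=V\setminus(K^*\cup Y)$, and let $T_v=\emptyset$ for $v\in H$.
4. Each $v\in Y$, with probability $1/t$, draws $R$ from $w/n$ and sets $T_v=R\cap H$. Otherwise $T_v=\emptyset$.
5. Each $v\in K^*$ makes two independent choices. With probability $1-1/L$, it puts a uniform node of the next layer in $T_v$. With probability $1/L$, it draws $R$ from $w_K/(t|K|)$ and adds $R\cap Y$ to $T_v$.

Influence flows only from $H$ to $Y$, from $Y$ to $K^*$, and within $K^*$.

### B. Analysis

*Proof of Theorem 1.* Before round $i$ the sizes $|K_j|$ at least halve in each round. By (S1), $\sum_{j\le i}|K_j|\le3n/t\le n/4$, so $|Y|\ge n/4$. Property (S3) for round $i-1$ gives
$$f(K)\le t|K_{i-1}|+t|K|\le3t|K|.\tag{1}$$
We treat nonempty seed sets within each of the three parts.

*Seeds in $K^*$.* The expected number of simple ring paths of length $j$ ending at a given node is at most $(1-1/L)^j$. Hence $\sigma(S)\le L|S|\le(1+d/t^2)f(S)$ by (S2).

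Now follow the ring choices from a uniform node of $K^*$. With probability $(1-1/L)^{L-1}\ge1/e$, the path visits all layers, and it then contains an independent uniform node of each. Therefore
$$\sigma(S)\ge\frac ke\left(1-e^{-L|S|/k}\right)\ge\frac{\min\{k,L|S|\}}{2e}.$$
By (1), $f(S)\le\min\{d|S|,3t|K|\}\le6t\min\{k,L|S|\}$ for either value of $L$. Thus $\sigma(S)\ge f(S)/(12et)$.

*Seeds in $Y$.* Let $\pi=f_K(S)/(t|K|)$. Each node of $K^*$ is triggered directly by $S$ with probability $\pi/L$, independently of the others and of the ring choices. The two ring estimates give
$$|S|+\frac ke(1-e^{-\pi})\le\sigma(S)\le|S|+k\pi.$$
With (S3), this yields $f(S)/(4et)\le\sigma(S)\le|S|+f(S)/t$. These bounds also hold when $K=\emptyset$. In particular, $\sigma(y)\le1+d/t$ for $y\in Y$.

*Seeds in $H$.* The expected number of activated nodes of $Y$ is $|Y|f(S)/(tn)$. The set of these nodes is independent of the choices in $K^*$. Hence
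$$\frac{f(S)}{4t}\le\sigma(S)\le|S|+\frac{f(S)}t\left(1+\frac dt\right).$$

Finally, split an arbitrary $S$ among the three parts. Monotonicity and subadditivity give $f(S)/(36et)\le\sigma(S)\le3(2+d/t^2)f(S)$. ∎

**Corollary 1.** *If $d$ is a median of the values $f(u)$, some triggering model on $V$ has distortion $O(\min\{\sqrt d,n/d\})=O(n^{1/3})$.*

*Proof.* Taking $\alpha=\sqrt d$ gives the first bound. For the second, choose a set $C$ of $\lceil d/2\rceil$ nodes with $f(u)\ge d$ and make it a deterministic clique. One member is also triggered by a set drawn from $w/n$. All other triggering sets are empty. Then $\sigma(S)=|S\cup C|$ if $S$ meets $C$, and $\sigma(S)=|S|+|C|f(S)/n$ otherwise. This is a $(2n/d,2)$-approximation. ∎

## IV. Lower Bound for Triggering Models

### A. The instance and the result

Let $r$ divide $q$, and let $V=\{1,2\}\times[q]^r$, so $n=2q^r$. We call the two copies of $[q]^r$ *sides*. A *line* consists of $q$ nodes on one side that agree in all but one coordinate.

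Assign to each node $v$ a line $\ell(v)$ on the opposite side, using each line exactly $q/r$ times. For $i=1,2$, the graph $G_i$ has edges from all of $\ell(v)$ to $v$, for every $v$ on side $i$. Let $f$ be the uniform mixture of $G_1$ and $G_2$. Then $F_v$ is equally likely to be $\{v\}$ or $\{v\}\cup\ell(v)$, and every node has influence $d=1+q/2$.

**Theorem 2.** *Let $q$ be sufficiently large, let $2\le g\le q$ be an integer, and put $\rho=\lceil300\ln q/\ln g\rceil$. Suppose $r\ge16\rho$. If $a,b\ge1$ and a triggering model on $V$ satisfies*
$$f(S)/a-nq^{-3}\le\sigma(S)\le bf(S)\quad\text{for all }S\subseteq V,$$
*then, with an absolute implied constant,*
$$a^2b=\Omega\!\left(\frac{q^{1-16\rho/r}}{g\log^2n}\right).$$

**Corollary 2.** *The following hold for triggering models on the same nodes, alone or combined with any external influence.*

1. *For infinitely many $d$, there is a mixture of two graphs with all single-node influences equal to $d$ for which every $(a,b)$-approximation has $a^2b=\Omega(d/\log^6d)$. Its distortion is then $\Omega(\sqrt d/\log^3d)$.*
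2. *For each fixed $\varepsilon\in(0,1)$, there are infinitely many such mixtures with $n=d^{O(1/\varepsilon^2)}$ that force $a^2b\ge d^{1-\varepsilon}$. In particular, distortion $n^{c_0}$ is necessary for an absolute $c_0>0$ and infinitely many $n$.*

*Proof.* Take $q=2^j$ large, and note that $ab\ge\sqrt{a^2b}$. For part 1, let $g=2$ and let $r$ be the least power of two that is at least $4800j^2$. Then $q^{-16\rho/r}\ge1/2$ and $\log n=O(j^3)$. For part 2, let $g=\lceil q^{\varepsilon/3}\rceil$ and let $r$ be the least power of two that is at least $48\lceil900/\varepsilon\rceil/\varepsilon$.

External influence, as in [1], adds an independent random seed set $A$ and gives activation $\sigma'(S)=\mathbb E\,\sigma(S\cup A)$. Thus $\sigma\le\sigma'\le\sigma+\sigma'(\emptyset)$. We may assume $b\le q$. If $\sigma'$ is an $(a,b)$-approximation, then $\sigma'(\emptyset)\le bd\le nq^{-3}$, so Theorem 2 applies to $\sigma$. ∎

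We use two properties of $f$.

*Small sets have large influence.* The Loomis–Whitney inequality [13] states that the coordinate-deleting projections of $S\subseteq[q]^r$ satisfy $\prod_i|\pi_i(S)|\ge|S|^{r-1}$. By the AM–GM inequality, such a set meets at least $r|S|^{1-1/r}$ lines. Each line contributes $q/(2r)$ to $f$. Applying this to both sides gives
$$f(S)\ge\tfrac q2|S|^{1-1/r}\qquad(S\subseteq V).\tag{2}$$

*Random cells have small influence.* Give each pair (coordinate, value) an independent uniform color from $[g]$. Partition $V$ into *cells* according to side and color vector. A line meets at most $g$ cells, so every outcome of this partition satisfies
$$\sum_{\text{cells }c}\sigma(c)\le b\sum_cf(c)\le bn(1+g/2)\le bgn.\tag{3}$$
Let $N(u)$ consist of the nodes on the side of $u$ within Hamming distance $\rho$ of $u$. Then $|N(u)|\le(rq)^\rho\le m:=q^{2\rho}$. A node outside $N(u)$ shares the cell of $u$ with probability at most $g^{-\rho}\le q^{-300}$.

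We will show that a triggering model cannot imitate both properties. We assume $a^2b\le q$, since otherwise Theorem 2 holds. Hence $\sigma(x)\le bq\le q^2$ for every node $x$.

### B. Preparation

*1) Pruning.* We have $\sum_v\mathbb E|R_v|=\sum_x\sigma(x)\le nq^2$. Replace $T_x$ by $\emptyset$ whenever $\mathbb E|R_x|>q^8$ or $|T_x|>q^8$. By Markov's inequality, the expected number of altered nodes is at most $2nq^{-6}$. Since the event $x\in R_v$ is independent of $T_x$, the expected number of sets $R_v$ that change is at most $2nq^{-4}$.

From now on we use the pruned model. It is a triggering model with
$$f/a-2nq^{-3}\le\sigma\le bf,\qquad \mathbb E|R_x|\le q^8,\qquad|T_x|\le q^8.\tag{4}$$

Expose $R_v$ and consider the martingale $\mathbb E(|R_v|\mid\mathcal F_i)$. Compared with an empty set, any value of $T_{x_i}$ adds only nodes reached from $T_{x_i}$ by paths avoiding $x_1,\dots,x_i$. Their expected number is at most $q^{16}$, which therefore bounds the increments.

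Put $s=q^{35}$. If $|R_v|>s$, the martingale exceeds $s$ at time $s$. Azuma's inequality and $n\le2q^q$ give
$$\Pr(|R_v|>s)\le e^{-q^3/8}\le n^{-20}.\tag{5}$$

*2) Zones.* Put $\delta=q^{-300}/m$, and define the deterministic, increasing sets
$$Z_1(u)=N(u)\cup\{x:p_x(u)\ge\delta\},\qquad Z_{j+1}(u)=\bigcup_{x\in Z_j(u)}Z_1(x).$$
Since $\rho\ge300$, a given node lies in $Z_1(u)$ for at most $m+q^2/\delta\le q^{4\rho}$ nodes $u$. It therefore lies in $Z_4(u)$ for at most $q^{16\rho}$ nodes $u$. Put $\kappa=q^{-16\rho/r}$.

*3) Three lemmas.* These are proved in Sections IV-D to IV-F. A maximum over the empty set is zero.

**Lemma 1 (Gluing).** *There is $\Lambda=O(\log^2n)$, with $\Lambda\ge1$, such that the following holds in every triggering model on $n\ge2$ nodes. Let $U\subseteq U'\subseteq V$. For $x\in U$, let $\Gamma_x$ be an event determined by $T_x$ and $(T_y)_{y\notin U}$. Let $h(u)$ be the probability that $\Gamma_x$ holds for some $x\in R_u^{U'}\cap U$. Then, for every $v$,*
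$$\mathbb E\max_{u\in R_v^U}h(u)\le\Lambda h(v)+n^{-10}.$$

Taking $U=U'=V$, and letting $\Gamma_x$ hold exactly when $x\in S$, gives
$$\mathbb E\max_{u\in R_v}p_S(u)\le\Lambda p_S(v)+n^{-10}.\tag{6}$$
In our instance, $\Lambda\le q^3$.

**Lemma 2 (Local weights).** *Let $\mu_u(z)\ge0$ be numbers that vanish unless $z\in Z_4(u)$. Put $|\mu_u|=\sum_z\mu_u(z)$ and $\Phi(R)=\sum_z\max_{u\in R}\mu_u(z)$. Then*
$$\sum_u\min\{1,|\mu_u|\}\le\frac{4a}{\kappa q}\Big(n+\sum_v\mathbb E\,\Phi(R_v)\Big).$$

**Lemma 3 (Labels).** *Fix $c\subseteq V$, and call $u$ low for $c$ if $p_c(u)\le s^{-8}$. There are random sets $\mathcal L^c_u\subseteq R_u\cap c$ such that, with $\nu^c_u(z)=\Pr(z\in\mathcal L_u^c)$:*

1. *For every low $v$, $\ \Pr(R_v\cap c\ne\emptyset,\ \mathcal L_v^c=\emptyset)\le\Lambda p_c(v)/s+O(n^{-9})$.*
2. *For every $v$, $\ \mathbb E\sum_{z\in c}\max_{u\in R_v,\ u\text{ low}}\nu^c_u(z)\le4\Lambda p_c(v)+O(n^{-9})$.*

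### C. Proof of Theorem 2

Let $S$ contain each node independently with probability $1/q$. Then $\mathbb Ef(S)\ge\frac n2(1-1/e)$, and $S$ meets a fixed set $R$ with probability at most $\min\{1,|R|/q\}$. By (4),
$$\sum_u\mathbb E\min\{1,|R_u|/q\}\ge\frac n{4a}.\tag{7}$$

Say that $x$ *jumps* if $T_x\not\subseteq Z_1(x)$. Let $J_u$ be the event that some node of $R_u\cap Z_2(u)$ jumps. Let $D_u$ be the event that $R_u$ meets $Z_3(u)\setminus Z_2(u)$. If a path from $u$ leaves $Z_2(u)$, its first step outside causes $J_u$ or $D_u$. Hence
$$\min\{1,|R_u|/q\}\le\min\{1,|R_u\cap Z_2(u)|/q\}+\mathbf 1_{J_u}+\mathbf 1_{D_u}.\tag{8}$$
We show that each term on the right, in expectation and summed over $u$, is $O(\Xi)$, where
$$\Xi=\frac{a\Lambda bgn}{\kappa q}.$$
Together with (7), this gives $a^2b=\Omega(\kappa q/(g\Lambda))$, as required.

*1) Staying in the zone.* Put $\mu_u(z)=p_z(u)/q$ for $z\in Z_2(u)$, and zero otherwise. The first term of (8) has expectation at most $\min\{1,|\mu_u|\}$. By (6),
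$$\sum_v\mathbb E\,\Phi(R_v)\le\frac\Lambda q\sum_z\sigma(z)+o(1)\le\Lambda bn+o(1).$$
Lemma 2 gives the bound $O(\Xi)$.

*2) Leaving by a jump.* Put $\gamma_z=\Pr(z\text{ jumps})$. Let $\mu_u(z)=\gamma_zp_z(u)$ for $z\in Z_2(u)$, and zero otherwise. Then $\Pr(J_u)\le\min\{1,|\mu_u|\}$. If $I_v$ counts the jumping nodes of $R_v$, inequality (6) gives
$$\mathbb E\,\Phi(R_v)\le\Lambda\sum_z\gamma_zp_z(v)+n^{-9}=\Lambda\,\mathbb EI_v+n^{-9}.$$

To bound $I_v$, expose $R_v$. The *landing point* of a jumping node $x$ is the least element of $T_x\setminus Z_1(x)$ in a fixed order. Call it *fresh* if it lies outside $N(y)$ for every earlier landing point $y$.

Each node outside $Z_1(x)$ belongs to $T_x$ with probability less than $\delta$. So the first $s$ steps produce, in expectation, at most $s^2m\delta\le1$ landing points that are not fresh. The fresh points of these steps fall in distinct cells of an independent random partition with probability at least $1-s^2q^{-300}\ge1/2$. With (5),
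$$\mathbb EI_v\le2\,\mathbb E[\text{number of cells meeting }R_v]+2.$$
By (3), $\sum_v\mathbb EI_v\le2bgn+2n$. Lemma 2 now gives $\sum_u\Pr(J_u)=O(\Xi)$.

*3) Leaving gradually.* Fix $u$ and an outcome in $D_u$ with $|R_u|\le s$. Choose $y\in R_u\cap(Z_3(u)\setminus Z_2(u))$, and let $c$ be its cell in an independent random partition.

Every $z\in N(y)$ has $p_z(u)<\delta$, since otherwise $y\in Z_2(u)$. Averaging over the partition,
$$\mathbb E\,p_c(u)\le m\delta+q^{-300}\sum_zp_z(u)\le2q^{-292}.$$
As $s^{-8}=q^{-280}$, the node $u$ is low for $c$ except with probability $2q^{-12}$. Also, $R_u\cap c\subseteq N(y)\subseteq Z_4(u)$ except with probability $sq^{-300}$.

Let $D'_u$ be the event that $\emptyset\ne R_u\cap c\subseteq Z_4(u)$ for some cell $c$ for which $u$ is low. By averaging, we can fix a partition with
$$\sum_u\Pr(D_u)\le2\sum_u\Pr(D'_u)+o(1).$$
For $z$ in cell $c$, put $\mu_u(z)=\nu_u^c(z)$ if $u$ is low for $c$ and $z\in Z_4(u)$. Otherwise put $\mu_u(z)=0$. On $D'_u$, the set $\mathcal L_u^c$ of a witnessing cell is either empty or contains a node of $Z_4(u)$. Lemma 3(1) and (3) therefore give
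$$\sum_u\Pr(D'_u)\le\sum_u\min\{1,|\mu_u|\}+\frac{\Lambda bgn}s+o(1).$$
Lemma 3(2) and (3) give $\sum_v\mathbb E\,\Phi(R_v)\le4\Lambda bgn+o(1)$. By Lemma 2, $\sum_u\Pr(D_u)=O(\Xi)$. ∎

### D. Proof of Lemma 1

Assume $v\in U$. Let $E_u$ be the event whose probability is $h(u)$. Expose $R_v^U$, and put $X_i=\{x_1,\dots,x_i\}$ and $M_i=\Pr(E_v\mid\mathcal F_i)$. All processes stay constant after time $\tau$.

Fix $u$. For $X\subseteq U$, let $E_u^X$ be the event that $\Gamma_x$ holds for some $x\in R_u^{U'\setminus X}\cap U$, and let $h^X$ be its probability. This event depends only on triggering sets of nodes outside $X$. Hence $\Pr(E_u^{X_i}\mid\mathcal F_i)=h^{X_i}$.

The process $A_i=h(u)-h^{X_i}$ starts at zero and is nondecreasing, and $A_{i+1}$ is $\mathcal F_i$-measurable. If $u\in R_v^U$, then $A_\tau=h(u)$.

If $E_u$ holds but $E_u^{X_\tau}$ does not, a path witnessing $E_u$ meets $R_v^U$, and so $E_v$ holds. It follows that
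$$A_{i+1}-A_i\le\mathbb E(A_\tau-A_i\mid\mathcal F_i)=\Pr(E_u^{X_i}\setminus E_u^{X_\tau}\mid\mathcal F_i)\le M_i.\tag{9}$$

Fix $\theta>0$, and let $\zeta$ be the first time that $M_i>\theta$. Doob's inequality gives $\Pr(\zeta<\infty)\le h(v)/\theta$. Put $i_0=0$, and let $i_{j+1}$ be the first time that $A_i\ge A_{i_j}+2\theta$. By (9) and Markov's inequality,
$$\Pr(i_{j+1}<\zeta)\le\tfrac12\Pr(i_j<\zeta).$$
If $\zeta=\infty$, every increment of $A$ is at most $\theta$, so $A_\tau>3k\theta$ implies $i_k<\infty$. Thus $\Pr(\zeta=\infty,\ A_\tau>3k\theta)\le2^{-k}$.

The time $\zeta$ does not depend on $u$. A union bound over $u$, with $\theta=\eta/(3k)$, gives
$$\Pr\Big(\max_{u\in R_v^U}h(u)>\eta\Big)\le\frac{3k\,h(v)}\eta+n2^{-k}.$$
Take $k=\lceil12\log_2n\rceil$ and integrate over $\eta\in[n^{-11},1]$. The expected maximum is at most $33k(\ln n)h(v)+2n^{-11}$. ∎

### E. Proof of Lemma 2

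Dividing each $\mu_u$ by $\max\{1,|\mu_u|\}$ can only decrease $\Phi$, so assume $|\mu_u|\le1$. Choose independent uniform thresholds $\xi_z\in(0,2q]$, and let
$$S=\{u:\mu_u(z)\ge\xi_z\text{ for some }z\}.$$
For a fixed set $R$,
$$\Pr(S\cap R\ne\emptyset)=1-\prod_z\Big(1-\frac{\max_{u\in R}\mu_u(z)}{2q}\Big).$$
This is at most $\Phi(R)/(2q)$. It is at least $\Phi(R)/(4q)$ when $\Phi(R)\le2q$, and we always have $\Phi(F_v)\le|F_v|\le2q$. By (4),
$$\sum_v\mathbb E\,\Phi(R_v)\ge2q\,\mathbb E\sigma(S)\ge\frac{2q}a\mathbb Ef(S)-n\ge\frac1{2a}\sum_v\mathbb E\,\Phi(F_v)-n.$$
For each $z$, at most $q^{16\rho}$ nodes $u$ have $\mu_u(z)>0$. So (2) gives
$$\sum_v\mathbb E\,\Phi(F_v)=\sum_z\int_0^1f(\{u:\mu_u(z)>\eta\})\,d\eta\ge\frac{\kappa q}2\sum_u|\mu_u|.$$
Combining the last two displays proves the lemma. ∎

### F. Proof of Lemma 3

We use the van den Berg–Kesten–Reimer (BKR) inequality [12]. In a finite product probability space, the probability that two events are certified by disjoint sets of coordinates is at most the product of their probabilities. Our coordinates are the triggering sets.

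Write $p=p_c$ and omit the superscript $c$. Put
$$U=\{x:p(x)\le s^{-6}\},\qquad U'=\{x:p(x)\le s^{-4}\}.$$
Both sets are disjoint from $c$.

For $x\in U$, let $C_x$ be the set of nodes of $c$ reached from $x$ by paths whose other nodes all lie outside $U$. If $C_x\neq\emptyset$, its least element is the *label* of $x$. The label is determined by $T_x$ and $(T_y)_{y\notin U}$. Let $\mathcal L_v$ be the set of labels of the nodes in $R_v^{U'}\cap U$.

*1) A label is rarely missing.* Suppose $v$ is low and reaches $c$, but $\mathcal L_v=\emptyset$. Take a simple path from $v$ to $c$, and let $x$ be its last node in $U$. This node has a label, so the path must leave $U'$ before reaching $x$.

The two parts of the path certify disjointly the events $\{x\in R_v,\ R_v\not\subseteq U'\}$ and $\{R_x\cap c\neq\emptyset\}$. Sum the BKR bound over $x\in U$, and then apply (5), (6) and Markov's inequality. The probability in part 1 is at most
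$$s^{-6}\,\mathbb E\big[|R_v|\,\mathbf 1_{R_v\not\subseteq U'}\big]\le s^{-6}\cdot s\cdot s^4\Lambda p(v)+O(n^{-9}).$$
This proves part 1.

*2) Two labels are rare.* Let $v$ be arbitrary, and suppose $x,x'\in R_v^{U'}\cap U$ have different labels. We claim that there are two vertex-disjoint paths from $\{x,x'\}$ to $c$.

Consider the digraph on $(V\setminus U)\cup\{x,x'\}$ with arcs from each $y$ to $T_y\setminus U$. If the claim fails, Menger's theorem gives a node $z$ on all paths from $\{x,x'\}$ to $c$. No arc enters $x$ or $x'$, so $z\ne x,x'$. Then $C_x$ and $C_{x'}$ both equal the part of $c$ reached from $z$ in this digraph. This contradiction proves the claim.

Now expose $R_v^{U'}=\{x_1,\dots,x_\tau\}$. Define $\psi_x(T)=\Pr(R_x\cap c\ne\emptyset\mid T_x=T)$. Put $\psi_i=\psi_{x_i}(T_{x_i})$ for $i\le\tau$, and $\psi_i=0$ afterwards. On $\{i\le\tau\}$,
$$\mathbb E(\psi_i\mid\mathcal F_{i-1})=p(x_i)\le s^{-4}.$$
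Given $\mathcal F_\tau$, the probability that $T_{x_i}$ reaches $c$ by a path of unexposed nodes is at most $\psi_i$. The two disjoint paths, taken after their last exposed nodes, certify two such events disjointly and for distinct indices. By BKR,
$$\Pr(|\mathcal L_v|\ge2,\ \tau\le s)\le\mathbb E\sum_{i<j\le s}\psi_i\psi_j\le s^{-3}\,\mathbb E\sum_{i\le s}\psi_i\le s^{-2}\,\mathbb E\max_{x\in R_v}p(x).$$
Since $\mathcal L_v\subseteq R_v\cap c$, inequalities (5) and (6) give
$$\mathbb E|\mathcal L_v|\le(1+\Lambda/s)\,p(v)+\frac{n^{-10}}s+n^{-19}\le2p(v)+\frac{2n^{-10}}s.\tag{10}$$

*3) Proof of part 2.* First consider the event $R_v\subseteq U$, on which $R_v=R_v^U$. For each $z\in c$, apply Lemma 1 with $\Gamma_x$ the event that $x$ has label $z$. Then $h(u)=\nu_u(z)$. Summing over $z$ and using (10), this event contributes at most
$$\Lambda\,\mathbb E|\mathcal L_v|+n^{-9}\le2\Lambda p(v)+O(n^{-9}).$$

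By (6), the event $R_v\not\subseteq U$ has probability at most $s^6(\Lambda p(v)+n^{-10})$. Every low $u$ satisfies
$$\sum_z\nu_u(z)=\mathbb E|\mathcal L_u|\le s\,p(u)+n^{-19}\le2s^{-7}.$$
So the sum in part 2 is at most $2s^{-6}$ whenever $|R_v|\le s$. With (5), this event also contributes at most $2\Lambda p(v)+O(n^{-9})$. ∎

## V. Related Work

Kempe et al. [2] introduced the triggering model, and Kuhnle et al. [1] proposed the equivalence examined here. The reverse reachable sets $R_v$ are those used by Borgs et al. [3].

The closest quantitative results compare a dependent model with the independent model having the same edge marginals. Sadeh et al. [4] gave a mixture of two graphs on which sampling from marginals selects the wrong seed. Chen et al. [6], using an example of Ma, showed that assuming independence can lose a factor of order $n$ in seed quality. These results concern one prescribed replacement, whereas Theorem 2 covers every triggering model on the node set.

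Chen, Teng and Zhang [7] compared independent and correlated models under exact equality of activation sequences. Gladkov and Zimin [9] proved that undirected bond percolation cannot approximately simulate certain joint connectivity laws. We ask only for expected counts, up to a factor. Comparing classes of set functions in this way follows Devanur et al. [8].

Lemma 1 is modeled on the inequality $\Pr(o\leftrightarrow z)\ge\Pr(o\leftrightarrow A)\min_{x\in A}\Pr(x\leftrightarrow z)$ for undirected bond percolation. Kozma and Nitzan [10] conjectured it, and it has since been proved; see [11]. We do not use that result, because our edges are directed and may be dependent within a triggering set. The step from (9) to an exponential tail is the classical argument for increasing processes with bounded potential [14]. The shared thresholds in Lemma 2 are a standard coordinated-sampling device.

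## VI. Conclusion

Replacing generalized reachability by a triggering model on the same nodes costs distortion $\sqrt d$ in the worst case, up to polylogarithmic factors, where $d$ is the median single-node influence. To the same precision, the worst-case trade-off between underestimation and overestimation is $a^2b=d$. We have not determined the exponent in terms of $n$ alone. It is positive and at most $1/3$, but the lower exponent given by our proof is very small.

## References

[1] A. Kuhnle, T. Pan, M. A. Alim, M. T. Thai. Scalable bicriteria algorithms for the threshold activation problem in online social networks. arXiv:1701.08799, 2017.

[2] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[3] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA, 2014.

[4] G. Sadeh, E. Cohen, H. Kaplan. Sample complexity bounds for influence maximization. arXiv:1907.13301, 2019.

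[5] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

[6] L. Chen, D. Padmanabhan, C. C. Lim, K. Natarajan. Correlation robust influence maximization. arXiv:2010.14620, 2020.

[7] W. Chen, S.-H. Teng, H. Zhang. On the equivalence between high-order network-influence frameworks: general-threshold, hypergraph-triggering, and logic-triggering models. arXiv:2012.00355, 2020.

[8] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.

[9] N. Gladkov, A. Zimin. Bond percolation does not simulate site percolation. arXiv:2404.08873, 2024.

[10] G. Kozma, S. Nitzan. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397, 2024.

[11] J.-B. Gouéré. On the proof of the Kozma–Nitzan conjecture. arXiv:2610.30063, 2026.

[12] D. Reimer. Proof of the van den Berg–Kesten conjecture. *Combin. Probab. Comput.* 9, 2000.

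[13] L. H. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55, 1949.

[14] A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress.* Benjamin, 1973.
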